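\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{test}{Test Procedure}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\FI}{\mathrm{FWER^{I}}}
\newcommand{\FII}{\mathrm{FWER^{II}}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\textbf{An Exact Multiple Testing Procedure under Unknown Equicorrelation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one-sided tests of $n$ equicorrelated Gaussian means, Datta and Dey gave a single-step procedure whose family-wise error rate (FWER) tends to the target level $\alpha$. We give a single-step procedure that needs no knowledge of the correlation and whose FWER, for every $n\ge3$, equals $\alpha$ under the global null and is at most $\alpha$ under every other configuration. We bound the shortfall from $\alpha$ uniformly in the correlation and the signal sizes, and we find its worst-case limit. The FWER can tend to $\alpha$ even when the true nulls are a vanishing minority. A second procedure, also valid for every $n$ with unknown correlation, asymptotically dominates the known-correlation procedure of Datta and Dey on the whole range where that procedure is exact. Finite-sample exactness extends to block structures, to the $k$-FWER and to a class of non-Gaussian models.
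\end{abstract}

\section{Introduction}

A multiple testing procedure should keep its family-wise error rate (FWER) below the target level whichever hypotheses are false, and it should not leave much of that level unused. Dependence makes it hard to meet both demands. The difficulty is greatest when the strength of the dependence must be learned from the test statistics themselves, since the false hypotheses then distort what is learned.

The equicorrelated Gaussian model is the standard setting for this question. If the correlation $\rho$ is known, an exact cutoff can be computed numerically \citep{Dunnett,Gupta}, while the FWER of the Bonferroni cutoff tends to zero for $\rho>0$ \citep{DB}. \citet{DD} found an explicit cutoff whose FWER tends to $\alpha$. They showed that $\rho$ may be replaced by an estimate if the signals are sufficiently few or weak. \citet{HR} insert a moment estimator of $\rho$ in the exact cutoff and justify this asymptotically under the global null. \citet{DDweak} obtain asymptotic exactness under weak dependence when the proportion of true nulls tends to one. For dense signals, the closest work is that of \citet{CDRV}. In a more general contamination model, they estimate the null location and scale from lower quantiles. This gives false discovery rate control and post hoc bounds, up to an error of order $n^{-1/16}\log n$, when at most $90\%$ of the hypotheses are false. All these guarantees for unknown $\rho$ are approximate, and all restrict the configuration of means.

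In this paper we remove both the approximation and the restriction. Our cutoff is a linear combination of the smallest and the $m$-th smallest observations. It is calibrated by a ratio of the type that \citet{Dixon} introduced for detecting outliers. That an invariant outlier test keeps its level under equicorrelation is classical \citep{Srivastava}, and the idea of calibrating on the lower tail while testing in the upper tail appears in \citet{CDRV}. Our contributions are the following.
\begin{enumerate}
\item The global null is least favorable for this cutoff. Thus the exact null calibration gives strong FWER control for every $n\geq 3$, every $\rho$ and all nonnegative means.
\item With $n_0$ true nulls, the shortfall from $\alpha$ is governed by $t_n=\log m\cdot\log(n/n_0)/\log n$. It is at most $5t_n$ for large $n$. If $m$ grows slowly and $t_n\to t$, the smallest possible FWER tends to $\alpha^{e^t}$.
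\item A modified cutoff retains strong control for every $n$. Whenever the known-$\rho$ procedure of \citet{DD} is asymptotically exact, so is the modified procedure. Its cutoff is then asymptotically never higher than theirs, and is strictly lower with probability $1-\alpha$.
\end{enumerate}

Section~\ref{sec:prelim} fixes the framework and recalls the result to be improved. Section~\ref{sec:proc} contains the procedures and the main theorems, and Section~\ref{sec:power} compares power. Sections~\ref{sec:block} and~\ref{sec:k} treat block structures, the $k$-FWER and non-Gaussian errors. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\Pb=1-\Phi$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $a_s=\Phi^{-1}(1-1/s)$ for real $s>1$. The index set is $\mathcal I=\{1,\dots,n\}$, and $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics of $X_1,\dots,X_n$.

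\section{Preliminaries}\label{sec:prelim}

We observe jointly normal variables $X_1,\dots,X_n$ with unit variances, common correlation $\rho\in[0,1)$ and means $\mu_i\ge0$. They can be represented as
\begin{equation}\label{model}
X_i=\mu_i+\theta+\sigma\varepsilon_i,\qquad \theta=\sqrt\rho\,Z,\quad \sigma=\sqrt{1-\rho},
\end{equation}
where $Z,\varepsilon_1,\dots,\varepsilon_n$ are independent $N(0,1)$. The hypotheses are
\[
\mathrm H_{0i}:\mu_i=0\quad\text{vs}\quad \mathrm H_{1i}:\mu_i>0,\qquad i\in\mathcal I .
\]
A \emph{configuration} is a vector $\mu\in[0,\infty)^n$, and the global null $\mathrm H_0$ is $\mu=0$. The numbers of true and false nulls are $n_0$ and $n_1=n-n_0$. When $n_0\ge1$ we set
\[
\ell=\log(n/n_0).
\]
If $V$ is the number of true nulls that a procedure rejects, then $\FW=\PP(V\ge1)$. In limit statements $\alpha\in(0,1)$ is fixed, while the configuration and the tuning parameters may vary with $n$.

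\citet{DD} reject $\mathrm H_{0i}$ when $X_i$ exceeds
\[
c_n(\alpha,\rho)=\sqrt{1-\rho}\,a_n+\sqrt\rho\,z_\alpha .
\]
Their Theorems 3.1--3.4 give the following.

\begin{theorem}\label{old}
Fix $\rho\in(0,1)$ and let $n_0/n\to p_0>0$. Then the FWER of the cutoff $c_n(\alpha,\rho)$ tends to $\alpha$. The same holds with $\rho$ replaced by a moment estimator based on paired differences, provided that $n_1\max_i\mu_i^2\cdot\log n/n\to0$.
\end{theorem}

This result gives no control at any fixed $n$. For $\alpha=0.05$ and known $\rho=0.1$, Table~3 of that paper reports an FWER of about $0.12$ at $n=10^9$. The convergence is not uniform in $\rho$, because for fixed $n$ the FWER under $\mathrm H_0$ tends to $1-(1-1/n)^n$ as $\rho\downarrow0$. Moreover, the condition for unknown $\rho$ excludes any fixed positive proportion of signals of fixed size.

\section{Proposed Procedures}\label{sec:proc}

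Neither procedure below uses $\rho$. Let $n\ge3$ and choose an integer $m$ with $2\le m\le n-1$. For independent $N(0,1)$ variables $Y_1,\dots,Y_n$, define
\[
D_n=Y_{m:n}-Y_{1:n},\qquad R_n=\frac{Y_{n:n}-Y_{m:n}}{D_n}.
\]
Let $r_n(\alpha)>0$ and $d_n(\alpha)>0$ be determined by $\PP(R_n>r_n(\alpha))=\PP(D_n<d_n(\alpha))=\alpha$. These constants depend only on $(n,m,\alpha)$. For example, $r=r_n(\alpha)$ solves
\[
1-\alpha=\frac{n!}{(m-2)!\,(n-m)!}\iint_{x<y}\phi(x)\phi(y)[\Phi(y)-\Phi(x)]^{m-2}[\Phi(y+r(y-x))-\Phi(y)]^{n-m}\,dx\,dy .
\]
The observed counterpart of $D_n$ is $\Delta=X_{m:n}-X_{1:n}$.

\subsection{An exact cutoff}

\begin{test}\label{test1}
Compute
\[
\hat c_n(\alpha)=X_{m:n}+r_n(\alpha)\,(X_{m:n}-X_{1:n}),
\]
and reject every $\mathrm H_{0i}$ with $X_i>\hat c_n(\alpha)$.
\end{test}

Denote its FWER by $\FI$. Our main result is the following.

\begin{theorem}\label{main}
For all $n\ge3$, $2\le m\le n-1$, $\alpha\in(0,1)$ and $\rho\in[0,1)$,
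\[
\FI=\alpha\quad\text{under }\mathrm H_0,\qquad\text{and}\qquad \FI\le\alpha\quad\text{under every configuration}.
\]
\end{theorem}

The decisions depend only on the differences $X_i-X_j$, whose joint law is that of $\mu_i-\mu_j+\sqrt{1-\rho}\,(\varepsilon_i-\varepsilon_j)$ even if $\rho<0$. Hence the theorem also holds for negative equicorrelation. By scale invariance it holds for an unknown common variance too.

The equality in Theorem~\ref{main} is a consequence of invariance, and the substance lies in the inequality. The cutoff is not monotone in the data: raising the smallest observation lowers it. A signal can therefore create a false rejection on a given sample. The next lemma shows that, in distribution, signals move both the $m$-th order statistic and the spacing upwards.

\begin{lemma}\label{compare}
Let $X_i\sim N(\mu_i,1)$ be independent, with all $\mu_i\ge0$. If $f(x,d)$ is bounded, measurable and nonincreasing in each argument, then
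\[
\EE f(X_{m:n},\,X_{m:n}-X_{1:n})\le \EE f(Y_{m:n},\,D_n).
\]
\end{lemma}

Comparisons of spacings between heterogeneous and homogeneous samples are well known for exponential variables \citep{PP,KR}. Lemma~\ref{compare} is a joint comparison of this kind for a location family.

We next ask how much of the level can be lost away from $\mathrm H_0$. Put
\[
t_n=\frac{\log m\cdot\log(n/n_0)}{\log n}.
\]

\begin{theorem}\label{rate}
There is an absolute constant $N$ such that, for all $n\ge N$, $3\le m\le n^{1/4}$, $\alpha\in(0,1)$, $\rho\in[0,1)$ and every configuration with $n_0\ge1$,
\[
\alpha-5t_n\le\FI\le\alpha .
\]
\end{theorem}

In particular, if $m\geq 3$, $\log m=o(\log n)$ and $n_0/n\to p_0>0$, then $\FI\to\alpha$. This is the conclusion of Theorem~\ref{old}, now with $\rho$ unknown, uniformly in $\rho$, and with no condition on the sizes of the signals. The condition $t_n\to0$ also allows $n_0/n\to0$, and the next theorem shows that it is sharp.

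\begin{theorem}\label{sharp}
Suppose that $m\to\infty$, $\log m=o(\log n)$ and $t_n\to t\in[0,\infty]$. Then
\[
\lim_{n\to\infty}\ \inf_{\mu}\ \FI=\alpha^{e^t},
\]
where the infimum is over all configurations with $n_0$ true nulls and $\alpha^{\infty}=0$. Thus Test Procedure~\ref{test1} is asymptotically exact uniformly over these configurations if and only if $t=0$.
\end{theorem}

\subsection{A cutoff that dominates $c_n(\alpha,\rho)$}

Let $q_n(\alpha,\rho)$ be the upper $\alpha$-point of $X_{n:n}$ under $\mathrm H_0$, that is, the classical cutoff for known $\rho$. Lemma~\ref{compare} provides a lower confidence bound for $\rho$ that is valid under every configuration. We insert this bound in $q_n$ and combine the result with $\hat c_n$.

\begin{test}\label{test2}
Choose $\beta\in(0,\alpha/2)$ and compute
\[
\underline\rho=\max\Big\{0,\,1-\frac{\Delta^2}{d_n(\beta)^2}\Big\},\qquad
\tilde c_n=\min\big\{\hat c_n(\beta),\ q_n(\alpha-2\beta,\underline\rho)\big\}.
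\]
Reject every $\mathrm H_{0i}$ with $X_i>\tilde c_n$.
\end{test}

For limit statements about this procedure we assume
\begin{equation}\label{tuning}
\beta\to0,\qquad \sqrt{\log n}\,\log(1/\beta)=o(\log m),\qquad \log m=o(\log n).
\end{equation}
One choice is $\beta=\alpha/(3\log n)$ and $\log m\sim(\log n)^{3/4}$.

\begin{theorem}\label{hybrid}
\begin{enumerate}
\item[(a)] For all $n\ge3$, $2\le m\le n-1$, $\beta\in(0,\alpha/2)$, $\rho\in[0,1)$ and every configuration, $\FII\le\alpha$.
\item[(b)] Fix $\rho\in(0,1)$. If \eqref{tuning} holds and $\log(n/n_0)=o(\sqrt{\log n})$, then $\FII\to\alpha$ and
\[
\tilde c_n=c_n(\alpha,\rho)-\sqrt\rho\,(z_\alpha-Z)^++o_P(1).
\]
\end{enumerate}
\end{theorem}

The condition on $n_0$ in (b) is precisely the one under which the known-$\rho$ cutoff $c_n(\alpha,\rho)$ is asymptotically exact. Indeed, if $\ell/\sqrt{2\log n}\to s<\infty$, then the largest null observation is $\theta+\sigma(a_n-s)+o_P(1)$, by \eqref{adiff} below. The FWER of $c_n(\alpha,\rho)$ then tends to $\Pb(z_\alpha+s\sigma/\sqrt\rho)$, which is $\alpha$ only for $s=0$. By monotonicity in $n_0$, the limit is $0$ when $s=\infty$.

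\section{Power Analysis}\label{sec:power}

Exactness alone says nothing about power, since a noisy cutoff can also have the right level. A natural benchmark is the Bonferroni cutoff of a statistician who knows both $\rho$ and the realized factor $\theta$. This cutoff is $\theta+\sigma(a_n+o(1))$.

\begin{theorem}\label{cutoff}
Suppose that $m\to\infty$, $\log m=o(\log n)$ and $\ell=o(\log n)$. Then, along any sequence of correlations in $[0,1)$,
\[
\frac{\hat c_n(\alpha)-\theta}{\sigma}=a_n+O_P\Big(\frac{\sqrt{\log n}}{\log m}+\frac{\ell}{\sqrt{\log n}}\Big).
\]
\end{theorem}

For instance, if $\log m\sim(\log n)^{3/4}$ and $\ell=o((\log n)^{1/4})$, then Test Procedure~\ref{test1} is asymptotically exact and its cutoff is within $o_P(1)$ of the benchmark. A larger $m$ gives a more accurate cutoff but a narrower range of exactness. Every common-cutoff procedure faces this trade-off.

\begin{proposition}\label{tradeoff}
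Let $c_n^*$ be any cutoff computed from the data and possibly from $\rho$. Suppose that $(c_n^*-\theta)/\sigma=a_n+O_P(\sqrt{\log n}/\log m)$ under $\mathrm H_0$. If $t_n\to\infty$, then the infimum of its FWER over the configurations with $n_0$ true nulls tends to zero.
\end{proposition}

Let $\mathrm{AnyPwr}$ be the probability that some false null is rejected. If all means are bounded by a constant $\bar\mu$, the limiting $\mathrm{AnyPwr}$ of $c_n(\alpha,\rho)$ is at most $\Phi(\bar\mu/\sqrt\rho-z_\alpha)<1$, because $X_{n:n}\le\bar\mu+\theta+\sigma a_n+o_P(1)$; compare \citet[Theorem 4.3]{DD}. Our procedures have no such ceiling.

\begin{theorem}\label{power}
Fix $\rho\in(0,1)$, and assume \eqref{tuning} and $\ell=o(\sqrt{\log n})$.
\begin{enumerate}
\item[(a)] Suppose that, for some fixed $\mu_*>0$, the number $n_*$ of means that are at least $\mu_*$ satisfies $\log(n/n_*)=o(\sqrt{\log n})$. Then $\mathrm{AnyPwr}\to1$ for Test Procedures~\ref{test1} and~\ref{test2}.
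\item[(b)] Suppose that $\mu_1=\sigma a_n+s$ for a fixed $s\in\RR$. The probabilities of rejecting $\mathrm H_{01}$ with the cutoffs $c_n(\alpha,\rho)$, $\hat c_n(\alpha)$ and $\tilde c_n$ tend respectively to
\[
\Phi(s-\sqrt\rho\,z_\alpha),\qquad \Phi\Big(\frac s\sigma\Big),\qquad \EE\,\Phi\Big(\frac{s+\sqrt\rho\,(Z-z_\alpha)^+}{\sigma}\Big).
\]
The third limit is strictly larger than the other two.
\end{enumerate}
\end{theorem}

For $\alpha=0.05$, $\rho=1/2$ and $s=0$, the first limit in (b) is about $0.12$, whereas the other two are at least $1/2$.

\section{Extension to Block-Equicorrelation Structures}\label{sec:block}

Let $\mathcal I$ be partitioned into $B$ known blocks, each of size at least three. Suppose that $X$ is Gaussian with unit variances and that the correlation within block $j$ is an unknown $\rho_j\in[0,1)$. Suppose also that the correlation between a member of block $j$ and a member of block $j'\ne j$ is an unknown constant $\rho_{jj'}$ of either sign.

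\begin{test}\label{test3}
Apply Test Procedure~\ref{test1} within each block at level $\alpha_B=1-(1-\alpha)^{1/B}$. The index $m$ may differ between blocks.
\end{test}

\begin{theorem}\label{block}
The FWER of Test Procedure~\ref{test3} equals $\alpha$ under $\mathrm H_0$ and is at most $\alpha$ under every configuration. If the correlations between blocks are arbitrary, then the FWER is at most $\alpha$ under every configuration once $\alpha_B$ is replaced by $\alpha/B$.
\end{theorem}

Theorem 5.1 of \citet{DD} is a limit statement for a fixed number of growing, independent blocks with known correlations. If $B$ is fixed, the blocks grow and each has a positive limiting proportion of true nulls, then the FWER of Test Procedure~\ref{test3} also tends to $\alpha$, provided $m\ge3$ grows subpolynomially in each block size. This follows by applying Theorem~\ref{rate} in each block.

\section{Extension to $k$-FWER and Non-Gaussian Errors}\label{sec:k}

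The $k$-FWER is $\PP(V\ge k)$. For $1\le k\le n-m$, let $r_n^{(k)}(\alpha)$ be the upper $\alpha$-point of $(Y_{n-k+1:n}-Y_{m:n})/D_n$.

\begin{theorem}\label{kfwer}
In the setting of Theorem~\ref{main}, for every $1\le k\le n-m$, the $k$-FWER of the cutoff $X_{m:n}+r_n^{(k)}(\alpha)\Delta$ equals $\alpha$ under $\mathrm H_0$ and is at most $\alpha$ under every configuration.
\end{theorem}

Normality enters these finite-sample statements only through the shape of the hazard rate.

\begin{theorem}\label{general}
Let $X_i=\mu_i+\theta+\sigma\varepsilon_i$, where $(\theta,\sigma)$ has an arbitrary unknown law on $\RR\times(0,\infty)$. Let the $\varepsilon_i$ be i.i.d.\ and independent of $(\theta,\sigma)$, with a known absolutely continuous distribution $F$ whose hazard rate is finite, positive, nondecreasing and log-concave on $\RR$. Then Theorems~\ref{main} and~\ref{kfwer} hold when the constants are computed from $Y_i\sim F$.
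\end{theorem}

This covers logistic errors, as well as the equicorrelated multivariate $t$ distribution with unknown degrees of freedom.

\section{Discussion}\label{sec:disc}

In the one-sided equicorrelated model, a procedure can have FWER exactly $\alpha$ under the global null, together with strong control, at every $n\ge3$ and without knowledge of $\rho$. This is compatible with asymptotic exactness under dense signals of any size, and with a gain in power.

The results have some limits. They use the assumption $\mu_i\ge0$, as do the hypotheses of \citet{DD}, and they do not cover two-sided alternatives or nulls of the form $\mu_i\le0$. Test Procedure~\ref{test1} cannot detect a shift shared by all coordinates. Test Procedure~\ref{test2} can, but for it we prove exactness only in the limit. The power comparisons are asymptotic and their error terms decay logarithmically. We have not studied finite-sample power, or the best choice of $m$ for a given $n$, numerically. It would be interesting to find an analogue of Lemma~\ref{compare} for two-sided alternatives or for unequal factor loadings.

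\section*{Appendix}

The decisions of Test Procedure~\ref{test1} do not change if each $X_i$ is replaced by $(X_i-\theta)/\sigma=\mu_i/\sigma+\varepsilon_i$. In Parts A--D we therefore take the $X_i$ to be independent $N(\mu_i,1)$ with $\mu_i\ge0$.

Let $h=\phi/\Pb$ be the normal hazard rate and $\Lambda=-\log\Pb$ the cumulative hazard. We use the classical facts
\begin{equation}\label{mills}
h(x)>\max(x,0),\qquad 0<h'(x)=h(x)(h(x)-x)<1\qquad(x\in\RR);
\end{equation}
see \citet{Sampford}. They imply $h(x)<x+1/x$ for $x>0$. They also imply that $h$ is log-concave, since $(\log h)''=h'-1<0$.

\subsection*{A. Proof of Lemma~\ref{compare}}

Define
\[
G(x)=\frac1n\sum_{i=1}^n\Lambda(x-\mu_i),\qquad g=\Lambda^{-1}\circ G .
\]
Both $\Lambda$ and $G$ are increasing bijections from $\RR$ to $(0,\infty)$, so $g$ is an increasing bijection of $\RR$. The first lemma is a hazard-rate analogue of the fact that adding independent noise to a log-concave variable increases its dispersion \citep{LT}.

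\begin{alemma}\label{contract}
For all $x\in\RR$ and $s\ge0$, we have $g(x)\le x$ and $g(x+s)\le g(x)+s$.
\end{alemma}

\begin{proof}
The first inequality holds because $G\le\Lambda$. The function $\psi(v)=\Lambda(\Lambda^{-1}(v)+s)$ has derivative $h(y+s)/h(y)$ at $v=\Lambda(y)$. This ratio is nonincreasing in $y$ because $h$ is log-concave. Hence $\psi$ is concave, and Jensen's inequality gives
\[
G(x+s)=\frac1n\sum_i\psi(\Lambda(x-\mu_i))\le\psi(G(x))=\Lambda(g(x)+s).\qedhere
\]
\end{proof}

We now embed the sample in Poisson processes, a standard device in urn problems \citep{Holst}. Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes on $\RR$, where $\Pi_i$ has intensity $h(x-\mu_i)$. The leftmost point of $\Pi_i$ exceeds $x$ with probability $e^{-\Lambda(x-\mu_i)}=\Pb(x-\mu_i)$, so we may take it to be $X_i$.

Let $T=(T_1<T_2<\cdots)$ be the superposition of the $\Pi_i$, and let the label $J_j$ be the index of the process that contains $T_j$. Given $T$, the labels are independent, with
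\[
w_j(i):=\PP(J_j=i\mid T)=\frac{h(T_j-\mu_i)}{\sum_{l}h(T_j-\mu_l)} .
\]
Let $K$ be the first $j$ for which $J_1,\dots,J_j$ contain $m$ distinct values. Then
\begin{equation}\label{repX}
X_{1:n}=T_1,\qquad X_{m:n}=T_K .
\end{equation}

The expected number of points of $T$ in $(-\infty,x]$ is $nG(x)=n\Lambda(g(x))$. Hence the points $g(T_j)$ form a Poisson process with intensity $nh$. Give them labels $J_j'$ that, conditionally on $T$, are independent and uniform on $\mathcal I$. The points with a given label then form a Poisson process with intensity $h$, and these $n$ processes are independent. Their leftmost points $Y_1,\dots,Y_n$ are thus i.i.d.\ $N(0,1)$. Define $K'$ from the $J_j'$ as $K$ was defined from the $J_j$. Then
\begin{equation}\label{repY}
Y_{1:n}=g(T_1),\qquad Y_{m:n}=g(T_{K'}).
\end{equation}

\begin{alemma}\label{coupon}
For every $j$, $\PP(K\le j\mid T)\le\PP(K'\le j\mid T)$.
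\end{alemma}

\begin{proof}
Fix $T$ and number the indices so that $\mu_1\le\dots\le\mu_n$. Since $h$ is nondecreasing, every $w_l(i)$ is nonincreasing in $i$. The uniform law has this property too. We can therefore replace the labels by uniform ones one at a time, and it suffices to prove the following claim. If $j$ independent labels have nonincreasing mass functions, then replacing one of them by an independent uniform label does not decrease the probability of seeing at least $m$ distinct values.

Let $w$ be the mass function of the label to be replaced, and let $A$ be the set of values of the others. The probability in question is
\[
\PP(|A|\ge m)+\sum_i w(i)v(i),\qquad v(i)=\PP(|A|=m-1,\ i\notin A).
\]
For $i<i'$,
\[
v(i')-v(i)=\PP(|A|=m-1,\ i\in A,\ i'\notin A)-\PP(|A|=m-1,\ i'\in A,\ i\notin A).
\]
Changing every occurrence of $i'$ to $i$ maps the label sequences in the second event bijectively onto those in the first. It does not decrease the probability of any sequence. So $v$ is nondecreasing. As $w$ is nonincreasing, Chebyshev's sum inequality gives $\sum_iw(i)v(i)\le n^{-1}\sum_iv(i)$, which proves the claim.
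\end{proof}

For fixed $T$, the map $j\mapsto f(T_j,T_j-T_1)$ is nonincreasing. Applying Lemma~\ref{coupon} and then Lemma~\ref{contract}, we get
\[
\EE f(T_K,T_K-T_1)\le\EE f(T_{K'},T_{K'}-T_1)\le\EE f\big(g(T_{K'}),\,g(T_{K'})-g(T_1)\big).
\]
By \eqref{repX} and \eqref{repY}, this is Lemma~\ref{compare}.\qed

\subsection*{B. Proofs of Theorems~\ref{main}, \ref{kfwer} and~\ref{general}}

Consider the cutoff $X_{m:n}+r\Delta$ with any $r>0$. None of the $m$ smallest observations exceeds it. Let $\mathcal F$ be the $\sigma$-field generated by these observations and their indices. Given $\mathcal F$, the other $n-m$ observations are independent, and each has its original law conditioned to exceed $X_{m:n}$. Let $N_0$ be the number of true nulls among them, so that $n_0-m\le N_0\le n-m$. Then
\begin{equation}\label{binom}
V\mid\mathcal F\ \sim\ \Bin\big(N_0,\,u(X_{m:n},r\Delta)\big),\qquad
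u(x,d)=\frac{\Pb(x+d)}{\Pb(x)}=\exp\Big(-\int_0^dh(x+s)\,ds\Big).
\end{equation}
The function $u$ is nonincreasing in each argument on $\RR\times[0,\infty)$. Hence so is
\[
f(x,d)=\PP\big(\Bin(n-m,u(x,rd))\ge k\big).
\]
By \eqref{binom} and Lemma~\ref{compare},
\[
\PP(V\ge k)\le\EE f(X_{m:n},\Delta)\le\EE f(Y_{m:n},D_n)=\PP(Y_{n-k+1:n}>Y_{m:n}+rD_n).
\]
Under $\mathrm H_0$ both inequalities are equalities. For $r=r_n^{(k)}(\alpha)$ the right side is $\alpha$. This proves Theorem~\ref{kfwer}, and Theorem~\ref{main} is the case $k=1$.

For Theorem~\ref{general}, condition on $(\theta,\sigma)$ and standardize. Part A and the argument just given used only that $h$ is finite, positive, nondecreasing and log-concave, and that $\Lambda$ maps $\RR$ onto $(0,\infty)$. They therefore apply with $1-F$ in place of $\Pb$.\qed

\subsection*{C. Proof of Theorem~\ref{rate}}

We first show that the inequalities of Lemma~\ref{contract} are nearly equalities in the lower tail.

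\begin{alemma}\label{tail}
Let $n_0\ge1$ and $b>0$. For $x\le-b$, we have $x-g(x)\le\ell/b$ and $g'(x)\ge e^{-\ell/b^2}$.
\end{alemma}

\begin{proof}
Put $\kappa=h/\Lambda=(\log\Lambda)'$. By log-concavity of $h$, the function $1/\kappa(x)=\int_0^\infty h(x-s)/h(x)\,ds$ is nondecreasing. Thus $\kappa$ is nonincreasing. Using this and $\Lambda\ge\Phi$, we obtain for $x<0$
\[
0\le-(\log\kappa)'(x)=\kappa(x)-h(x)+x\le\frac{\phi(x)}{\Phi(x)}+x=h(|x|)-|x|\le\frac1{|x|}.
\]
In particular, on $(-\infty,-b]$ we have $\kappa\ge b$ and $|(\log\kappa)'|\le1/b$.

Let $x\le-b$. The true nulls alone give $G(x)\ge e^{-\ell}\Lambda(x)$. Therefore
\[
\ell\ge\log\Lambda(x)-\log\Lambda(g(x))=\int_{g(x)}^x\kappa(s)\,ds\ge b\,(x-g(x)).
\]
Also $G'(x)=n^{-1}\sum_i\kappa(x-\mu_i)\Lambda(x-\mu_i)\ge\kappa(x)G(x)$. Hence
\[
g'(x)=\frac{G'(x)}{G(x)\,\kappa(g(x))}\ge\frac{\kappa(x)}{\kappa(g(x))}\ge e^{-(x-g(x))/b}\ge e^{-\ell/b^2}.\qedhere
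\]
\end{proof}

\begin{alemma}\label{couple}
Let $n_0>m$ and $b>0$. The samples $X$ and $Y$ can be constructed together so that
\begin{equation}\label{good}
0\le X_{m:n}-Y_{m:n}\le\ell/b,\qquad D_n\le\Delta\le e^{\ell/b^2}D_n,\qquad X_{m:n}\le-b,
\end{equation}
except on an event of probability at most
\[
\pi_n(b):=\frac{8m^2\ell}{n_0}+\Big(\frac{em}{n}\Big)^{m+1}+\PP\big(\Bin(n_0,\Pb(b))<m\big).
\]
\end{alemma}

\begin{proof}
Use the construction of Part A. We have $w_j(i)\le1/n_0$ for all $i$, and $w_j(i)\ge1/n$ when $\mu_i=0$. So $w_j$ is within total variation distance $n_1/n\le\ell$ of the uniform law. Given $T$, we may therefore take the pairs $(J_j,J_j')$ independent, with $\PP(J_j\ne J_j'\mid T)\le\ell$.

Suppose that $K'\le2m$ and $K\ne K'$. Then the two label sequences have different patterns of ties among their first $2m$ terms. Hence there are distinct $j,l\le2m$ such that $J_j\ne J_j'$, and $J_l=J_j$ or $J_l'=J_j'$. This has probability at most $4m^2\ell\,(1/n_0+1/n)\le8m^2\ell/n_0$.

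If $K'>2m$, the first $2m$ uniform labels all lie in some set of size $m-1$. This has probability at most
\[
\binom n{m-1}\Big(\frac{m-1}n\Big)^{2m}\le\Big(\frac{em}n\Big)^{m+1}.
\]
If $X_{m:n}>-b$, fewer than $m$ null observations lie in $(-\infty,-b]$, which accounts for the last term of $\pi_n(b)$.

Outside these events, $K=K'$ and $T_K\le-b$. Then \eqref{good} follows from \eqref{repX}, \eqref{repY} and Lemmas~\ref{contract} and~\ref{tail}.
\end{proof}

\begin{alemma}\label{lower}
Let $n_0>m$, $b>0$ and $\ell'=\log\{(n-m)/(n_0-m)\}$. Then $\ell\le\ell'\le\ell\, n_0/(n_0-m)$, and
\[
\FI\ge\PP\big(R_n>e^{2\ell'/b^2}r_n(\alpha)\big)-\pi_n(b)-e^{-(n_0-m)\Pb(b)}.
\]
\end{alemma}

\begin{proof}
The bounds on $\ell'$ follow by comparing $\ell'=\int_{n_0}^n(s-m)^{-1}ds$ with $\ell=\int_{n_0}^ns^{-1}ds$.

Write $r=r_n(\alpha)$, $\lambda=e^{2\ell'/b^2}$, $x=X_{m:n}$, $y=Y_{m:n}$ and $d=r\Delta$. Define
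\[
P_X=1-\{1-u(x,d)\}^{n_0-m},\qquad P_Y=1-\{1-u(y,\lambda rD_n)\}^{n-m}.
\]
By \eqref{binom}, $\FI\ge\EE P_X$ and $\PP(R_n>\lambda r)=\EE P_Y$. It suffices to show that $P_X\ge P_Y-e^{-(n_0-m)\Pb(b)}$ whenever \eqref{good} holds.

\medskip\noindent\textbf{Case 1: $x+d\le b$.} Then $u(x,d)\ge\Pb(b)$, so $P_X\ge1-e^{-(n_0-m)\Pb(b)}$.

\medskip\noindent\textbf{Case 2: $x+d>b$.} Since $x\le-b$, we have $d>2b$. By \eqref{good},
\[
\lambda rD_n\ge e^{\ell'/b^2}d\ge d+2\ell'/b,\qquad\text{and so}\qquad y+\lambda rD_n\ge x+d+\ell'/b .
\]
As $h\ge b$ on $[b,\infty)$, this gives $\Pb(y+\lambda rD_n)\le e^{-\ell'}\Pb(x+d)$. Also $\Pb(y)\ge\Pb(x)$. Hence $u(y,\lambda rD_n)\le e^{-\ell'}u(x,d)$. Bernoulli's inequality gives $(1-e^{-\ell'}v)^{e^{\ell'}}\ge1-v$ for $v\in[0,1]$. Since $n-m=e^{\ell'}(n_0-m)$, we conclude that $P_Y\le P_X$.
\end{proof}

\begin{alemma}\label{anti}
For $m\ge3$, $r>0$ and $\lambda\ge1$,
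\[
\PP(r<R_n\le\lambda r)\le2\log m\cdot\log\lambda+\PP(Y_{m:n}>0).
\]
\end{alemma}

\begin{proof}
Condition on $Y_{n:n}$ and on $Y_{m:n}=y\le0$. The event becomes $\{d\le D_n<\lambda d\}$ for a fixed $d>0$. Conditionally, $D_n$ is the maximum of $m-1$ independent variables with survival function $\Phi(y-s)/\Phi(y)=e^{-Q(s)}$, where
\[
Q(s)=\int_0^sh(|y|+v)\,dv .
\]
By \eqref{mills}, $Q''\le1$ and $Q'(s)\ge s$. Therefore $Q(s)\ge sQ'(s)-s^2/2\ge sQ'(s)/2$. Integrating $Q'/Q\le2/s$ gives $Q(\lambda d)\le\lambda^2Q(d)$.

The variable $Q(D_n)$ is the maximum of $m-1$ independent standard exponentials. Its density $p(v)=(m-1)e^{-v}(1-e^{-v})^{m-2}$ is a binomial probability, so $p(v)\le\min(1,me^{-v})$. Since $\log m>1$, it follows that $vp(v)\le\log m$ for all $v>0$. Thus $\log Q(D_n)$ has density at most $\log m$. The event confines this variable to an interval of length at most $2\log\lambda$.
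\end{proof}

We now prove the theorem. The upper bound and the case $n_0=n$ are contained in Theorem~\ref{main}. The lower bound is trivial if $t_n>1/5$. So we may assume that $\ell\ge1/n$ and $t_n\le1/5$. Since $\log m>1$, the latter gives $n_0\ge n^{4/5}$.

Take $b=\sqrt{\log n}$, so that $\Pb(b)\sim(2\pi n\log n)^{-1/2}$. The estimates below hold for all $n$ beyond an absolute constant. We have $(n_0-m)\Pb(b)\ge n^{0.29}\ge2m$. By Chernoff's inequality, a binomial variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$. Also $\PP(Y_{m:n}>0)=\PP(\Bin(n,1/2)<m)$. Consequently
\[
\pi_n(b)+e^{-(n_0-m)\Pb(b)}+\PP(Y_{m:n}>0)\le8n^{-0.3}\ell+e^4n^{-3}+3e^{-n^{0.29}/8}\le9n^{-0.3}\ell\le\frac{t_n}2 .
\]
Finally $\ell'\le9\ell/8$. Lemmas~\ref{lower} and~\ref{anti} now give
\[
\alpha-\FI\le\frac{4\ell'\log m}{\log n}+\frac{t_n}2\le5t_n ,
\]
as required.\qed

\subsection*{D. Proof of Theorem~\ref{sharp}}

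Let $s\ge s'$ satisfy $\log s\sim\log s'\sim\log n$. Then $a_s\sim a_{s'}\sim\sqrt{2\log n}$. Since $\log(s/s')=\int_{a_{s'}}^{a_s}h(x)\,dx$ and $x<h(x)<x+1/x$ for $x>0$,
\begin{equation}\label{adiff}
a_s^2-a_{s'}^2=2\log(s/s')\Big\{1+O\Big(\frac1{\log n}\Big)\Big\},\qquad
a_s-a_{s'}=\frac{\log(s/s')}{\sqrt{2\log n}}\,\{1+o(1)\}.
\end{equation}
Put $\delta_n=a_n-a_{n/m}$ and $\gamma_n=(a_n+a_{n/m})/\delta_n$. Let $\xi$ have the Gumbel law $\PP(\xi\le x)=\exp(-e^{-x})$.

\begin{alemma}\label{limit}
If $m\to\infty$ and $\log m=o(\log n)$, then $Y_{m:n}=-a_{n/m}+o_P(1/a_n)$, and
\[
\log m\cdot\log\frac{D_n}{\delta_n}\xrightarrow{d}\xi,\qquad
\log m\cdot\log\frac{R_n}{\gamma_n}\xrightarrow{d}-\xi,\qquad
\log m\cdot\log\frac{r_n(\alpha)}{\gamma_n}\to\log\log\frac1\alpha .
\]
\end{alemma}

\begin{proof}
The beta variable $\Phi(Y_{m:n})$ has mean $m/(n+1)$ and variance at most $m/n^2$. So $n\Phi(Y_{m:n})/m\to1$ in probability, and \eqref{adiff} gives the first claim.

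By the classical limit theorem for normal extremes \citep[Section 1.5]{LLR}, each of $a_n(Y_{n:n}-a_n)$ and $a_n(-Y_{1:n}-a_n)$ converges in law to $\xi$. Hence $a_n(D_n-\delta_n)\xrightarrow{d}\xi$. As $a_n\delta_n\sim\log m\to\infty$, the limit for $D_n$ follows. Next,
\[
Y_{n:n}-Y_{m:n}=(a_n+a_{n/m})\{1+O_P(1/\log n)\},
\]
and $\log m=o(\log n)$, which gives the limit for $R_n$. The function $\PP(-\xi>x)=\exp(-e^x)$ is continuous and strictly decreasing, so the quantiles converge as stated.
\end{proof}

Suppose first that $t<\infty$. Then $\ell=o(\log n)$, because $m\to\infty$.

\medskip\noindent\textbf{Lower bound.} Fix $\eta\in(0,1)$ and take $b^2=2(1-\eta)\log n$. Then $n_0=n^{1-o(1)}$, $n_0\Pb(b)=n^{\eta+o(1)}$ and $m=n^{o(1)}$. So the error terms in Lemma~\ref{lower} tend to zero. They depend on $\mu$ only through $n_0$. Also $\log m\cdot2\ell'/b^2\to t/(1-\eta)$. By Lemma~\ref{limit},
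\[
\liminf_{n\to\infty}\ \inf_\mu\FI\ge\PP\Big(-\xi>\log\log\frac1\alpha+\frac t{1-\eta}\Big)=\alpha^{\exp\{t/(1-\eta)\}}.
\]
Now let $\eta\downarrow0$.

\medskip\noindent\textbf{Upper bound.} For fixed $n$, let all nonzero means tend to infinity. The $m$ smallest observations are then eventually null, so $\FI\to\PP(R_{n_0}>r_n(\alpha))$. Here and below, $R_{n_0}$ and $\gamma_{n_0}$ are formed with the same $m$. By \eqref{adiff},
\[
\gamma_n=\frac{(a_n+a_{n/m})^2}{a_n^2-a_{n/m}^2}=\frac{(a_n+a_{n/m})^2}{2\log m}\Big\{1+O\Big(\frac1{\log n}\Big)\Big\},
\]
and likewise for $\gamma_{n_0}$. Again by \eqref{adiff}, both $a_{n_0}/a_n$ and $a_{n_0/m}/a_{n/m}$ equal $1-\{1+o(1)\}\,\ell/(2\log n)$. Therefore
\[
\log\frac{\gamma_n}{\gamma_{n_0}}=\{1+o(1)\}\frac{\ell}{\log n}+O\Big(\frac1{\log n}\Big),
\]
and $\log m\cdot\log(\gamma_n/\gamma_{n_0})\to t$. Applying Lemma~\ref{limit} at both sample sizes gives
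\[
\PP(R_{n_0}>r_n(\alpha))\to\PP\Big(-\xi>\log\log\frac1\alpha+t\Big)=\alpha^{e^t}.
\]

\medskip\noindent\textbf{The case $t=\infty$.} The infimum is nondecreasing in $n_0$. Indeed, giving a true null a very small positive mean shrinks the event of a false rejection, and changes the law of $X$ arbitrarily little in total variation. For fixed $s>0$, let $n_0'=\lceil n^{1-s/\log m}\rceil$. Then $n_0\le n_0'$ for large $n$, and the value of $t_n$ for $n_0'$ tends to $s$. Thus the upper limit of the infimum is at most $\alpha^{e^s}$. Let $s\to\infty$.\qed

\subsection*{E. Proof of Theorem~\ref{hybrid}}

From here on we work in the original model \eqref{model}.

\medskip\noindent\textbf{Part (a).} Apply Lemma~\ref{compare} to the standardized observations, with $f(x,d)=\mathbf 1\{d<d_n(\beta)\}$. This gives
\[
\PP(\underline\rho>\rho)=\PP(\Delta/\sigma<d_n(\beta))\le\beta .
\]
By the inequality of \citet{Slepian}, the maximum of a centered Gaussian vector with unit variances decreases stochastically when its correlations increase. So $q_n(\alpha-2\beta,\cdot)$ is nonincreasing. A false rejection therefore requires at least one of the following three events:
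\begin{itemize}
\item a null observation exceeds $\hat c_n(\beta)$;
\item $\underline\rho>\rho$;
\item a null observation exceeds $q_n(\alpha-2\beta,\rho)$.
\end{itemize}
Their probabilities are at most $\beta$ (by Theorem~\ref{main}), $\beta$ and $\alpha-2\beta$. Adding them proves (a).

\medskip\noindent\textbf{Part (b).} We use the following expansion.

\begin{alemma}\label{expand}
Suppose that $m\to\infty$, $\log m=o(\log n)$ and $\ell=o(\log n)$. Put $\eta_n=1/\log m+\ell/\log n$. Then
\[
\frac{X_{m:n}-\theta}\sigma=-a_{n/m}+O_P(\eta_n\sqrt{\log n}),\qquad \frac\Delta\sigma=\delta_n\{1+O_P(\eta_n)\}.
\]
\end{alemma}

\begin{proof}
Apply Lemma~\ref{couple} to the standardized observations with $b=\sqrt{\log n}$. Since $n_0=n^{1-o(1)}$ and $m=n^{o(1)}$, we have $\pi_n(b)\to0$. Now combine \eqref{good} with Lemma~\ref{limit}.
\end{proof}

We also need the constants at the vanishing level $\beta$. Let $s=\log(4/\beta)$. By \eqref{tuning}, $s/\log m=o(1/\sqrt{\log n})$. The union bound, independence and Markov's inequality give, respectively,
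\begin{align*}
\PP(Y_{n:n}>a_{ne^s})&\le e^{-s},\\
\PP(-Y_{1:n}\le a_{ne^{-s}})&=(1-e^s/n)^n\le e^{-s},\\
\PP(-Y_{m:n}>a_{ne^s/m})&=\PP\big(\Bin(n,me^{-s}/n)\ge m\big)\le e^{-s}.
\end{align*}
By \eqref{adiff}, with probability at least $1-3\beta/4$ we thus have
\[
D_n\ge\delta_n-O(s/a_n),\qquad Y_{n:n}-Y_{m:n}\le a_n+a_{n/m}+O(s/a_n),
\]
where the error terms are deterministic. As $a_n\delta_n\sim\log m$, it follows that
\[
d_n(\beta)\ge\delta_n\{1-O(s/\log m)\},\qquad r_n(\beta)\le\gamma_n\{1+O(s/\log m)\}.
\]
In the other direction, Lemma~\ref{limit} gives $d_n(\beta)\le d_n(1/2)=\delta_n\{1+O(1/\log m)\}$ and $r_n(\beta)\ge r_n(1/2)=\gamma_n\{1+O(1/\log m)\}$. So $d_n(\beta)/\delta_n$ and $r_n(\beta)/\gamma_n$ are both $1+o(1/\sqrt{\log n})$.

Under the assumptions of (b), $\eta_n=o(1/\sqrt{\log n})$. Since $\gamma_n\delta_n=a_n+a_{n/m}$, Lemma~\ref{expand} yields
\[
\hat c_n(\beta)=\theta+\sigma a_n+o_P(1),\qquad \sqrt{1-\underline\rho}=\sigma+o_P(1/\sqrt{\log n}).
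\]
Because $\max_i\varepsilon_i-a_n\to0$ in probability, $q_n(\alpha',\rho')-c_n(\alpha',\rho')\to0$ uniformly on compact subsets of $(0,1)^2$. Hence $q_n(\alpha-2\beta,\underline\rho)=c_n(\alpha,\rho)+o_P(1)$, and
\begin{equation}\label{tilde}
\tilde c_n=\sigma a_n+\sqrt\rho\,\min(Z,z_\alpha)+o_P(1).
\end{equation}
This is the stated expansion.

By \eqref{adiff}, $a_n-a_{n_0}\to0$. So the largest null observation is $\sigma a_n+\sqrt\rho\,Z+o_P(1)$. Together with \eqref{tilde}, this gives $\liminf\FII\ge\PP(Z>z_\alpha)=\alpha$. Part (a) supplies the matching upper bound.\qed

\subsection*{F. Proofs of Theorem~\ref{cutoff} and Proposition~\ref{tradeoff}}

By Lemma~\ref{limit}, $r_n(\alpha)=\gamma_n\{1+O(1/\log m)\}$. Lemma~\ref{expand} then gives
\[
\frac{\hat c_n(\alpha)-\theta}\sigma=-a_{n/m}+(a_n+a_{n/m})\{1+O_P(\eta_n)\}+O_P(\eta_n\sqrt{\log n})=a_n+O_P(\eta_n\sqrt{\log n}).
\]
This proves Theorem~\ref{cutoff}.

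For the proposition, fix $n$ and let the nonzero means decrease to zero. The law of $X$ converges in total variation to its law under $\mathrm H_0$. So the infimum is at most $\PP_{\mathrm H_0}(\max_{i\le n_0}X_i>c_n^*)$. Fix $M>0$ and put $v_n=M\sqrt{\log n}/\log m$. The last probability is at most
\[
\PP_{\mathrm H_0}\big((c_n^*-\theta)/\sigma<a_n-v_n\big)+n_0\Pb(a_n-v_n).
\]
The upper limit of the first term tends to zero as $M\to\infty$. Since $h$ is increasing and $h(a_n)\le2\sqrt{\log n}$ for large $n$, the second term is at most
\[
\exp\{-\ell+v_nh(a_n)\}\le\exp\Big\{-(t_n-2M)\frac{\log n}{\log m}\Big\},
\]
which tends to zero.\qed

\subsection*{G. Proof of Theorem~\ref{power}}

By Theorem~\ref{cutoff}, $\hat c_n(\alpha)=\theta+\sigma a_n+o_P(1)$. By \eqref{tilde}, $\tilde c_n\le\theta+\sigma a_n+o_P(1)$.

In (a), \eqref{adiff} gives $a_n-a_{n_*}\to0$. The largest of the $n_*$ observations is therefore at least $\mu_*+\theta+\sigma a_n+o_P(1)$. It exceeds both cutoffs with probability tending to one.

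In (b), subtracting the three cutoffs from $X_1$ gives, up to $o_P(1)$,
\[
s+\sigma\varepsilon_1+\sqrt\rho\,(Z-z_\alpha),\qquad s+\sigma\varepsilon_1,\qquad s+\sigma\varepsilon_1+\sqrt\rho\,(Z-z_\alpha)^+ .
\]
These variables have continuous laws, and their probabilities of being positive are the stated limits. Finally, $(Z-z_\alpha)^+$ is at least each of $Z-z_\alpha$ and $0$, and is strictly larger than each with positive probability. Conditioning on $Z$ gives the strict inequalities.\qed

\subsection*{H. Proof of Theorem~\ref{block}}

The decisions in a block depend only on differences of observations within that block. If $i,i'$ belong to one block and $l,l'$ to another, then $\operatorname{Cov}(X_i-X_{i'},X_l-X_{l'})=0$, since the four correlations involved are equal. By joint normality, the decisions in different blocks are mutually independent. Writing $\FW_j$ for the FWER in block $j$, we get
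\[
\FW=1-\prod_{j=1}^B(1-\FW_j).
\]
By Theorem~\ref{main}, $\FW_j\le\alpha_B$, with equality under $\mathrm H_0$. This proves the first assertion. The second follows from Theorem~\ref{main} and the union bound.\qed

\end{document}
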